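\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{A nearly sharp bound on the integrality gap in the weighted $3$-set cover problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the weighted $3$-set cover problem, the edges of a hypergraph have size at most $3$ and carry nonnegative costs, and one seeks a cheapest family of edges covering all vertices. Berger and Holzman recently showed that when all costs are equal, the integrality gap of the linear programming relaxation is at most $3/2$, and that this is best possible. We extend their theorem to arbitrary costs, losing only $1/26$ in the constant: the gap is at most $20/13 < 1.539$. The classical bound for arbitrary costs is $11/6$. Our proof gives a deterministic polynomial-time $20/13$-approximation algorithm, improving the ratio $43/24+\varepsilon$ of Gupta, Lee and Li. As an application, we obtain a lottery over stable sets of triples in which each participant belongs to at most $20/13$ triples in expectation.
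\end{abstract}

\section{Introduction}
Let $H=(V,E)$ be a finite hypergraph whose edges are non-empty and have union $V$. Its \emph{rank} is the largest size of an edge. It is $k$-\emph{uniform} if all edges have size $k$, and $d$-\emph{regular} if each vertex lies in exactly $d$ edges. We call edges of sizes $1$, $2$ and $3$ \emph{singletons}, \emph{pairs} and \emph{triples}, and we abbreviate $e \setminus \{v\}$ to $e-v$.

An \emph{edge cover} is a family $F \subseteq E$ with $\bigcup F = V$. Given a \emph{cost function} $c: E \to \mathbb{R}_+$, put $c(F)=\sum_{e \in F} c(e)$ and
\[ \rho(H,c) = \min \{ c(F) : F \textrm{ is an edge cover in } H\}. \]
Computing this number for hypergraphs of rank at most $k$ is the \emph{weighted $k$-set cover problem}. It is solvable in polynomial time for $k=2$ and NP-hard for $k \ge 3$.

A function $f: E \to \mathbb{R}_+$ is a \emph{fractional edge cover} if $\sum_{e \ni v} f(e) \ge 1$ for all $v \in V$, and it is \emph{exact} if all these sums equal $1$. We refer to $f(e)$ as the \emph{weight} of $e$, to distinguish it from the cost. The linear programming relaxation of the problem has the value
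\[ \rho^*(H,c) = \min \Bigl\{ \sum_{e \in E} c(e)f(e) : f \textrm{ is a fractional edge cover in } H \Bigr\}, \]
and $\rho(H,c)/\rho^*(H,c)$ is the \emph{integrality gap}. The basic estimate on the gap comes from the greedy algorithm. It is due to Lov\'asz~\cite{Lo} for unit costs and to Chv\'atal~\cite{Ch} in general.
\begin{theorem}[{\cite{Lo,Ch}}] \label{thm:LC}
If $H$ has rank at most $k$, then for every cost function $c$,
\[ \rho(H,c) \le \Bigl( \sum_{i=1}^k \frac1i \Bigr) \rho^*(H,c). \]
\end{theorem}
For $k=3$ the factor is $\frac{11}{6}$. In the case of unit costs, Fujito and Okumura~\cite{FO} lowered it to $\frac53$, and Berger and Holzman~\cite{BH} found the exact value.
\begin{theorem}[{\cite{BH}}] \label{thm:BH}
If $H$ has rank $3$ and $c \equiv 1$, then $\rho(H,c) \le \frac32 \rho^*(H,c)$.
\end{theorem}
Much less has been known for general costs, even if one only asks for an approximation algorithm. Duh and F\"urer~\cite{DF} approximate the unit cost problem within $\frac43$ of the integral optimum. For general costs, Hassin and Levin~\cite{HL} obtained a ratio slightly below $\frac{11}{6}$. The local search of Gupta, Lee and Li~\cite[Theorem 3.3]{GLL} achieves $\sum_{i=1}^k \frac1i - \frac{1}{8k} + \varepsilon$, which for $k=3$ is $\frac{43}{24}+\varepsilon \approx 1.792$. We know of no smaller explicit bound for the weighted $3$-set cover problem, either on the approximation ratio or on the integrality gap.

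Our main result removes the assumption of equal costs from Theorem~\ref{thm:BH}, at a small price in the constant.
\begin{theorem} \label{thm:Main}
If $H$ has rank at most $3$, then for every cost function $c$,
\[ \rho(H,c) \le \frac{20}{13}\, \rho^*(H,c). \]
For rational costs, an edge cover satisfying this bound can be found in deterministic polynomial time.
\end{theorem}
Since the bound holds for all costs, it also controls how often each individual edge is used.
\begin{corollary} \label{cor:Rand}
Let $f$ be a fractional edge cover in a hypergraph of rank at most $3$. Then there is a random edge cover that contains each edge $e$ with probability at most $\frac{20}{13} f(e)$.
\end{corollary}
Indeed, the vectors in $\mathbb{R}^E$ that dominate a convex combination of incidence vectors of edge covers form a closed, convex, upward closed set. If $\frac{20}{13}f$ were outside this set, a separating functional would be a nonnegative cost function violating Theorem~\ref{thm:Main}. Summing over the edges at a vertex gives the following special case.
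\begin{corollary} \label{cor:Load}
Suppose that $H$ has rank at most $3$ and has an exact fractional edge cover, as happens when $H$ is regular. Then there is a random edge cover in which each vertex is covered at most $\frac{20}{13}$ times in expectation.
\end{corollary}
For $3$-uniform $H$ of this kind, Theorem~\ref{thm:BH} bounds the average multiplicity over all vertices by $\frac32$, whereas Corollary~\ref{cor:Load} treats each vertex separately. The next example, taken from~\cite{BH}, shows that none of our three statements holds with a constant below $\frac32$.
\begin{example}[$K_4^{(3)}$] \label{ex:K4}
Take all four triples on four vertices, with unit costs. The constant $\frac13$ is an exact fractional edge cover, so $\rho^* \le \frac43$, while $\rho=2$.
\end{example}
Thus the worst integrality gap in the weighted $3$-set cover problem lies between $\frac32$ and $\frac32+\frac1{26}$. We do not determine its exact value, and for unit costs Theorem~\ref{thm:BH} remains the better bound.

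Berger and Holzman work with the Gallai--Edmonds decomposition and factor-critical graphs. Our proof uses neither these nor their theorem. It follows the iterative rounding method of Jain~\cite{Ja} (see also~\cite{LRS}): a counting argument finds a small configuration in an extreme fractional cover, which is then covered and deleted. As in~\cite{Ch,GLL}, an edge is charged a multiple of its cost that depends on its size. The key addition is that the charge of a pair also depends on the cheapest ways of covering its two vertices. Cheap edges that make one of two competing choices unprofitable then make the other more profitable. One step modifies the costs, in the spirit of the local ratio technique~\cite{BE}, and one base case is a theorem of Henning and Yeo~\cite{HY}.

Section~2 describes the configurations, and Section~3 contains the proof of Theorem~\ref{thm:Main}. In Section~4 we apply the theorem to the stable sets of triples introduced in~\cite{BH}.

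\section{Preliminaries}
All hypergraphs in this section and the next have rank at most $3$.

\subsection{Closed instances}
We call $(H,c)$ a \emph{closed instance} if every non-empty subset of an edge is an edge, and $c(h) \le c(e)$ whenever $h \subseteq e$. In a closed instance we write $m_v = c(\{v\})$. Then
\begin{equation} \label{eq:m}
0 \le m_v \le c(e) \quad \textrm{whenever } v \in e \in E.
\end{equation}
The exact fractional edge covers form a polytope, which is non-empty because all singletons are edges. Its vertices will be called \emph{extreme covers}.

For $X \subseteq V$, let $H-X$ be the hypergraph on $V \setminus X$ formed by the edges disjoint from $X$. With the restriction of $c$, it is a closed instance. We allow $X=V$, in which case the empty family is an edge cover. An exact fractional edge cover $f$ in $H$ induces one in $H-X$, namely
\[ f^X(h) = \sum \{ f(e) : e \in E,\ e \setminus X = h \}. \]

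\subsection{Extreme covers}
The \emph{support} of $f$ is $S = \{e \in E : f(e)>0\}$. When $f$ is given, degrees and connected components always refer to the hypergraph $(V,S)$. If $f$ is an extreme cover, then the incidence vectors of the members of $S$ are linearly independent. In particular $|S| \le |V|$.

\begin{lemma} \label{lem:Ext}
Let $f$ be an extreme cover in a closed instance with $V \ne \emptyset$. Then at least one of the following holds.
\begin{itemize}
\item[(a)] Some connected component is a single edge of weight $1$, or an odd cycle of pairs of weight $\frac12$, or a $3$-regular, $3$-uniform hypergraph with all weights $\frac13$.
\item[(b)] Some vertex of degree $2$ lies in two triples of $S$.
\item[(c)] Some vertex $v$ of degree $2$ lies in a pair $P=\{v,a\} \in S$ of weight $t$ and in a triple $T \in S$ of weight $s=1-t$. Moreover, $a$ lies in an edge $Q \in S \setminus \{P\}$ that is either a triple of weight at least $\frac s2$ or a pair of weight at least $\min\{s,t\}$.
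\end{itemize}
\end{lemma}
\begin{proof}
Suppose that none of them holds. The edge at a vertex of degree $1$ would have weight $1$ and form a component, so all degrees are at least $2$. Let $n_2$ be the number of vertices of degree $2$, and let $p$ and $q$ be the numbers of pairs and singletons in $S$. Since $|S| \le |V|$,
\begin{equation} \label{eq:count}
n_2 \ge \sum_{v \in V} \bigl(3-\deg(v)\bigr) = 3|V| - \sum_{e \in S} |e| \ge \sum_{e \in S} (3-|e|) = p+2q.
\end{equation}

Give a token to each vertex $v$ of degree $2$. If $\{v\} \in S$, then $v$ passes its token to $\{v\}$. Otherwise $v$ lies in one or two pairs of $S$, because (b) fails, and it divides its token equally among them. Call a pair \emph{pendant} if it receives a whole token from one of its vertices.

Let $\{v,a\}$ be pendant, with a whole token coming from $v$. The other edge at $v$ is then a triple. If $a$ had degree $2$ and $\{a\} \notin S$, the other edge at $a$ would have the same weight as this triple and could serve as $Q$ in (c). Hence $\{v,a\}$ receives nothing from $a$. It follows that each pair and each singleton receives at most one token, so $n_2 \le p+q$. Comparing this with~(\ref{eq:count}), we find that $q=0$, that $n_2=p$, that no degree exceeds $3$, and that each pair receives exactly one token.

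Suppose that there is a pendant pair, and choose one, $P=\{v,a\}$, of least weight $t$, with its token coming from $v$. By the above, $a$ has degree $3$. Its two edges other than $P$ have total weight $s=1-t$. If both are triples, the heavier one can serve as $Q$. Otherwise one of them is a pair. This pair receives nothing from $a$, so it is pendant. Its weight is therefore at least $t$, and it can serve as $Q$. In both cases (c) holds, a contradiction.

So each pair receives half a token from each of its vertices. If $p>0$, a component containing a pair is therefore a cycle of pairs. By linear independence the cycle is odd, and its weights are $\frac12$. If $p=0$, then $n_2=0$, and the support is $3$-regular and $3$-uniform. The constant $\frac13$ on $S$ is then exact, so it equals $f$ by linear independence. Either way (a) holds, a contradiction.
\end{proof}

\subsection{Regular hypergraphs of degree $3$}
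Henning and Yeo~\cite{HY} proved that $3$-regular, $3$-uniform hypergraphs have fractional disjoint transversal number at least $2$. The next lemma is an equivalent form of their theorem. We include a short constructive proof, which like theirs rests on $2$-colorings.
\begin{lemma}[{\cite{HY}}] \label{lem:HY}
Let $H=(V,E)$ be connected, $3$-regular and $3$-uniform. Then $\rho(H,c) \le \frac12 c(E)$ for every cost function $c$.
\end{lemma}
\begin{proof}
Put $n=|V|=|E|$. The incidence graph is bipartite and $3$-regular, so there is a bijection $v \mapsto e_v$ from $V$ to $E$ with $v \in e_v$. Draw an arc from $u$ to each vertex of $e_u-u$. The resulting digraph is connected and all its in-degrees and out-degrees are $2$, so it is strongly connected.

Let $e_r$ be a cheapest edge. Color each $e_v$ red or blue according to the parity of the directed distance from $r$ to $v$. Every $v \ne r$ lies in edges of both colors, namely $e_v$ and $e_u$, where $u$ precedes $v$ on a shortest path from $r$. At each of the $n-3$ vertices outside $e_r$, mark the edge whose color differs from that of the other two. Some edge $h \ne e_r$ is unmarked; say $h$ is red. Each vertex of $h \setminus e_r$ lies in a second red edge. Hence $e_r$ together with the red edges other than $h$ is an edge cover. So is $e_r$ together with the blue edges. The two covers have total cost $c(E)+c(e_r)-c(h) \le c(E)$, and we take the cheaper one.
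\end{proof}

\section{Proof of Theorem~\ref{thm:Main}}
Throughout this section,
\[ \gamma = \frac{20}{13}, \qquad \eta = \gamma - \frac43 = \frac{8}{39}. \]
In a closed instance, define the \emph{charge} of an edge $e$ by
\[ b(e) = \begin{cases}
m_v & \textrm{if } e=\{v\}, \\[2pt]
\frac56\, c(e) + \frac14 (m_u+m_v) & \textrm{if } e \textrm{ is the pair } \{u,v\}, \\[2pt]
\gamma\, c(e) & \textrm{if } e \textrm{ is a triple},
\end{cases} \]
and set $b(\emptyset)=0$. By~(\ref{eq:m}), a pair $e$ has $b(e) \le \frac43 c(e)$. Note also that lowering costs never raises a charge. We will prove the following statement, which is better suited to induction than the theorem.

\begin{proposition} \label{pro:Charge}
Let $f$ be an exact fractional edge cover in a closed instance $(H,c)$. Then
\[ \rho(H,c) \le \Phi(f), \qquad \textrm{where } \Phi(f)=\sum_{e \in E} b(e) f(e). \]
\end{proposition}

Subsection~3.1 derives the inequality in Theorem~\ref{thm:Main} from the proposition. Subsections~3.2 and~3.3 prove the proposition, and Subsection~3.4 turns the proof into an algorithm.

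\subsection{Proof of Theorem~\ref{thm:Main} from Proposition~\ref{pro:Charge}}
Given $H$ and $c$, let $\bar H$ have as edges all non-empty subsets of edges of $H$, and let $\bar c(h) = \min\{c(e) : h \subseteq e \in E\}$. This is a closed instance. An edge cover in $\bar H$ yields one in $H$ of no greater cost, upon replacing each edge by a cheapest edge of $H$ containing it.

Take an optimal fractional edge cover for $(H,c)$ and view it in $\bar H$. For each vertex $v$ in turn, move weight from edges $e \ni v$ to the sets $e-v$ until the total weight at $v$ is exactly $1$, discarding any weight moved to the empty set. This does not affect the other vertices and does not increase the $\bar c$-cost. We arrive at an exact fractional edge cover $f$ in $\bar H$ whose cost is at most $\rho^*(H,c)$. Every charge is at most $\gamma$ times the corresponding cost, so
\[ \rho(H,c) \le \rho(\bar H,\bar c) \le \Phi(f) \le \gamma \rho^*(H,c). \]

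\subsection{Properties of a minimal counterexample to Proposition~\ref{pro:Charge}}
Suppose that the proposition fails, and fix a counterexample $(H,c)$, $f$ with as few vertices as possible. Clearly $V \ne \emptyset$. Since $\Phi$ is linear, we may assume that $f$ is an extreme cover minimizing $\Phi$ over all exact fractional edge covers. Let $S$ be its support.

Moving the weight of a pair $P=\{u,v\} \in S$ to both singletons $\{u\}$ and $\{v\}$ preserves exactness. Hence $b(P) \le m_u+m_v$, which gives
\begin{equation} \label{eq:pair}
m_u+m_v \ge \frac{10}{9}\, c(P) \quad \textrm{and} \quad b(P) \ge \frac{10}{9}\, c(P) \qquad \textrm{for } P=\{u,v\} \in S.
\end{equation}
Next, removing a vertex from an edge lowers its charge by a definite amount:
\begin{equation} \label{eq:drop}
b(e)-b(e-u) \ge \eta\, m_u \qquad \textrm{for } u \in e \in E.
\end{equation}
For a triple, the left side is at least $\gamma c(e)-\frac43 c(e) = \eta c(e)$. For a pair $\{u,v\}$ it equals $\frac56 c(e)+\frac14 m_u-\frac34 m_v \ge \frac1{12}c(e)+\frac14 m_u \ge \frac13 m_u$. For a singleton it equals $m_u$. Since $\eta<\frac13$, this proves~(\ref{eq:drop}).

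For a non-empty $X \subseteq V$, put
\[ \Delta(X) = \sum_{e \in S} f(e)\bigl( b(e)-b(e \setminus X) \bigr) = \Phi(f)-\Phi(f^X). \]
By minimality, $H-X$ has an edge cover of cost at most $\Phi(f)-\Delta(X)$. As $\rho(H,c)>\Phi(f)$, it follows that
\begin{equation} \label{eq:irr}
c(F) > \Delta(X) \qquad \textrm{for every } F \subseteq E \textrm{ with } X \subseteq \bigcup F.
\end{equation}

\begin{claim} \label{cl:Comp}
Case (a) of Lemma~\ref{lem:Ext} does not occur.
\end{claim}
\begin{proof}
Let $X$ be the vertex set of such a component and $S_X$ its edge set, so that $\Delta(X)=\sum_{e \in S_X} b(e)f(e)$. We cover $X$ at cost at most $\Delta(X)$, contrary to~(\ref{eq:irr}). If $S_X=\{e\}$, we take $e$; here $c(e) \le b(e)$, by~(\ref{eq:pair}) if $e$ is a pair and by definition otherwise. If the component is $3$-regular and $3$-uniform, then $\Delta(X)=\frac{\gamma}{3} c(S_X) \ge \frac12 c(S_X)$, and we apply Lemma~\ref{lem:HY}.

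Finally, let the component be an odd cycle of length $\ell$. Put $A=c(S_X)$ and $B=\sum_{v \in X} m_v$. Then $\Delta(X)=\frac5{12}A+\frac14 B$, and (\ref{eq:m}) and (\ref{eq:pair}) give $\frac12 A \le B \le A$. Choose $v \in X$ uniformly at random, and cover $X$ by $\{v\}$ and the perfect matching of the remaining path. The expected cost is $\frac{\ell-1}{2\ell}A+\frac1\ell B$, and subtracting it from $\Delta(X)$ leaves
\[ \Bigl( \frac1{2\ell}-\frac1{12} \Bigr) A + \Bigl( \frac14-\frac1\ell \Bigr) B. \]
For $\ell=3$ this is $\frac1{12}(A-B) \ge 0$. For $\ell \ge 5$ the bound $B \ge \frac12 A$ shows that it is at least $\frac1{24}A \ge 0$.
\end{proof}

In the two remaining cases of Lemma~\ref{lem:Ext}, a vertex $v$ of degree $2$ lies in a triple. We will obtain one inequality from each of the two edges at $v$. For a triple $T$ containing $v$, write
\[ M(T,v)=\sum_{u \in T-v} m_u, \qquad D(T,v) = \Bigl(\gamma-\frac56\Bigr) c(T) - \frac14 M(T,v). \]
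We have $0 \le M(T,v) \le 2c(T)$ and $c(T-v) \le c(T)$, and therefore
\begin{equation} \label{eq:D}
b(T)-b(T-v) \ge D(T,v) \ge \eta\, c(T) \ge 0.
\end{equation}
We also define
\[ \lambda(t) = \max \Bigl\{ \frac{44t-21}{8},\ \frac{6(20t-7)}{55} \Bigr\}. \]

\begin{claim} \label{cl:Triple}
Let $v$ have degree $2$, and let its edges in $S$ be a triple $T$ of weight $s$ and an edge $e$ of weight $t=1-s$. Then
\[ \lambda(t)\, D(T,v) > t \bigl( b(e)-b(e-v) \bigr). \]
In particular $D(T,v)>0$, $\lambda(t)>0$ and $t>\frac7{20}$.
\end{claim}
\begin{proof}
We estimate $\Delta(T)$. The edge $T$ contributes $s\gamma c(T)$. From every other edge of $S$, remove its vertices in $T$ one at a time, beginning with $v$ in the case of $e$. Apply~(\ref{eq:drop}) to each removal of a vertex of $T-v$. At each such vertex the edges other than $T$ have total weight $t$. Hence
\[ \Delta(T) \ge s\gamma c(T) + t\bigl( b(e)-b(e-v) \bigr) + \eta t M(T,v). \]
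By~(\ref{eq:irr}) we have $c(T)>\Delta(T)$, so
\begin{equation} \label{eq:takeT}
\frac{20t-7}{13}\, c(T) - \frac{8t}{39}\, M(T,v) > t\bigl( b(e)-b(e-v) \bigr).
\end{equation}
Both the left side of~(\ref{eq:takeT}) and $D(T,v)$ are linear in the vector $(c(T),M(T,v))$, which is a nonnegative combination of $(1,2)$ and $(1,0)$. At these two vectors the left side takes the values $\frac{44t-21}{39}$ and $\frac{20t-7}{13}$, while $D(T,v)$ takes the values $\frac8{39}$ and $\frac{55}{78}$. Thus the left side is at most $\lambda(t)D(T,v)$, as required. The last assertions follow because the right side of~(\ref{eq:takeT}) and $D(T,v)$ are nonnegative.
\end{proof}

The second edge at $v$ may be a pair. We pay for this pair in advance, and grant a rebate to two edges whose use would let us replace it by something cheaper.

\begin{claim} \label{cl:Pair}
Let $v,a,P,T,Q,s,t$ be as in case (c) of Lemma~\ref{lem:Ext}. Put $C=c(P)$ and $\kappa=\min\{\frac23 s,\frac34 t\}$. Then $sD(T,v)<L$, where
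\[ L = C - t\, b(P) - \frac56 s (C-m_a) - \eta s\, m_a - \kappa (C-m_v). \]
\end{claim}
\begin{proof}
We will define costs $c' \le c$ on $H-P$ that make it a closed instance. Write $b'$ and $\Phi'$ for the corresponding charges and total charge. By minimality, $\rho(H-P,c') \le \Phi'(f^P)$. Also,
\begin{equation} \label{eq:saving}
\Phi(f)-\Phi'(f^P) = \sum_{e \in S} f(e)\bigl( b(e)-b'(e \setminus P) \bigr),
\end{equation}
and every term of this sum is nonnegative. Our choice of $c'$ will satisfy
\begin{equation} \label{eq:lift}
\rho(H,c) \le \rho(H-P,c') + C.
\end{equation}
Since $\rho(H,c)>\Phi(f)$, the sum in~(\ref{eq:saving}) must then be smaller than $C$.

\vspace{5pt}

\noindent \underline{Case I}. $a \in T$, say $T=\{v,a,w\}$.

Here $c(T) \ge C$. Put $c'(\{w\})=\min\{m_w,\ c(T)-C\}$ and keep all other costs. If an edge cover in $H-P$ uses $\{w\}$ at a reduced cost, replace $\{w\}$ by $T$; otherwise add $P$. This proves~(\ref{eq:lift}). By~(\ref{eq:pair}), the terms of $P$ and $T$ in~(\ref{eq:saving}) add up to at least
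\[ t\,b(P) + s\bigl( \gamma c(T)-c(T)+C \bigr) \ge tC+sC=C. \]
So this case cannot occur.

\vspace{5pt}

\noindent \underline{Case II}. $a \notin T$.

Now $Q \ne T$, and hence $v \notin Q$. For an edge $h$ of $H-P$, let $c'(h)$ be the least of those of the following numbers that apply:
\begin{itemize}
\item $c(h)$;
\item $c(T)-(C-m_a)$, if $h \subseteq T-v$;
\item $c(Q)-(C-m_v)$, if $h \subseteq Q-a$.
\end{itemize}
They are nonnegative, because $c(T) \ge m_v$, $c(Q) \ge m_a$ and $m_v+m_a \ge C$. Passing to a subset of $h$ does not increase the minimum, so the new instance is closed.

To prove~(\ref{eq:lift}), take an edge cover in $H-P$. Assign each of its edges with $c'(h)<c(h)$ to $T$ or to $Q$, according to a number that attains the minimum. Replace all edges assigned to $T$, if there are any, by $T$ itself, and do the same for $Q$. Compared with the $c'$-cost of the cover, bringing in $T$ adds at most $C-m_a$, and bringing in $Q$ adds at most $C-m_v$. Then add $P$ if neither was brought in, $\{a\}$ if only $T$ was, and $\{v\}$ if only $Q$ was. In these three situations the total increase is at most $C$. If both were brought in, then $v$ and $a$ are already covered, and the increase is at most $2C-m_v-m_a \le C$.

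It remains to estimate the sum in~(\ref{eq:saving}). The pair $P$ contributes $t\,b(P)$. For $T$ we have
\begin{align*}
b(T)-b'(T-v) &\ge \gamma c(T)-\frac56\bigl( c(T)-C+m_a \bigr)-\frac14 M(T,v) \\
&= D(T,v)+\frac56 (C-m_a).
\end{align*}
The edges $e \ne P$ of $S$ that contain $a$ have total weight $s$. They avoid $v$, and by~(\ref{eq:drop}) each satisfies $b(e)-b'(e-a) \ge \eta m_a$. For $Q$ we can say more. If $Q$ is a triple, then $b'(Q-a) \le \frac43 \bigl(c(Q)-C+m_v\bigr)$, so
\[ b(Q)-b'(Q-a) \ge \eta m_a+\frac43 (C-m_v). \]
If $Q=\{a,u\}$ is a pair, then $b'(\{u\}) \le \frac14 m_u+\frac34 \bigl(c(Q)-C+m_v\bigr)$, so
\[ b(Q)-b'(Q-a) \ge \frac1{12}c(Q)+\frac14 m_a+\frac34 (C-m_v) \ge \eta m_a+\frac34 (C-m_v). \]
By the bounds on $f(Q)$ in Lemma~\ref{lem:Ext}(c), the additional contribution of $Q$ is in both cases at least $\kappa(C-m_v)$. Altogether
\[ C > t\,b(P) + sD(T,v) + \frac56 s(C-m_a) + \eta s\, m_a + \kappa(C-m_v), \]
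which is the assertion.
\end{proof}

\subsection{No minimal counterexample to Proposition~\ref{pro:Charge} exists}
By Lemma~\ref{lem:Ext} and Claim~\ref{cl:Comp}, it suffices to rule out cases (b) and (c).

\begin{claim} \label{cl:TT}
Case (b) of Lemma~\ref{lem:Ext} does not occur.
\end{claim}
\begin{proof}
Let $v$ have degree $2$ and lie in triples $T$ and $T'$ of weights $s \le \frac12$ and $t=1-s$. Applying Claim~\ref{cl:Triple} to each of them and using~(\ref{eq:D}), we get
\[ \lambda(t)D(T,v) > tD(T',v), \qquad \lambda(s)D(T',v) > sD(T,v), \]
with all factors positive. Hence $\lambda(s)\lambda(t)>st$. The same claim gives $s>\frac7{20}$, so $t<\frac{13}{20}$. From $s \le \frac12$ and $t<\frac{13}{20}$ we obtain
\[ \lambda(s) \le \max\Bigl\{ \frac s4,\ \frac{36s}{55} \Bigr\} \le \frac23 s, \qquad
\lambda(t) \le \max\Bigl\{ \frac{3t}{2},\ \frac{78t}{55} \Bigr\} = \frac32 t. \]
Thus $\lambda(s)\lambda(t) \le st$, a contradiction.
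\end{proof}

\begin{claim} \label{cl:PT}
Case (c) of Lemma~\ref{lem:Ext} does not occur.
\end{claim}
\begin{proof}
Use the notation of Claim~\ref{cl:Pair}, and put $D=D(T,v)$ and $R=b(P)-m_a$. Claims~\ref{cl:Triple} and~\ref{cl:Pair} give
\begin{equation} \label{eq:both}
\lambda(t)>0, \qquad \lambda(t)D>tR, \qquad L>sD>0.
\end{equation}
If $C=0$, then $m_v=m_a=0$ and $L=0$, which is impossible. So we may scale the costs to make $C=1$. By (\ref{eq:m}) and (\ref{eq:pair}), the point $(m_v,m_a)$ lies in the triangle with corners $(1,1)$, $(\frac19,1)$ and $(1,\frac19)$. For fixed $t$, both $L$ and $R$ are affine functions of this point. Their values at the corners are as follows.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|ccc}
(m_v,m_a) & (1,1) & (\frac19,1) & (1,\frac19) \\ \hline
R & \frac13 & \frac19 & 1 \\
L/R & \frac{31-44t}{13} & \frac{93-106t}{13}-8\kappa & \frac{83-122t}{351}
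\end{array}
\]
Let $K$ be the largest entry of the last row. Then $R>0$ and $L \le KR$ on the whole triangle. By~(\ref{eq:both}), $K>0$ and $\lambda(t)KR \ge \lambda(t)L > s\lambda(t)D > stR$. Thus
\begin{equation} \label{eq:prod}
\lambda(t)K > t(1-t).
\end{equation}

Write $K_1=\frac{31-44t}{13}$ and $K_2=\frac{93-184t}{13}$. The second entry of the last row equals $K_1-\frac{22}{39}s$ if $\kappa=\frac23 s$, and it equals $K_2$ if $\kappa=\frac34 t$. If the third entry is positive, then $t<\frac7{10}$, and $K_1$ exceeds that entry by $\frac{754-1066t}{351}>0$. Hence either $K=K_1$ or $K=K_2>K_1$. In the latter case $t<\frac{31}{70}<\frac{21}{44}$, so the first expression in the definition of $\lambda(t)$ is negative and $\lambda(t)$ equals the second. Therefore (\ref{eq:prod}) is one of the inequalities
\begin{align*}
(44t-21)(31-44t) &> 104\,t(1-t), \\
6(20t-7)(31-44t) &> 715\,t(1-t), \\
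6(20t-7)(93-184t) &> 715\,t(1-t).
\end{align*}
These say, respectively, that
\begin{align*}
1832t^2-2184t+651 &< 0, \\
4565t^2-4853t+1302 &< 0, \\
21365t^2-18173t+3906 &< 0.
\end{align*}
The discriminants are $-672$, $-222911$ and $-3548831$. So all three polynomials are positive everywhere, a contradiction.
\end{proof}
This proves Proposition~\ref{pro:Charge}, and with it the inequality in Theorem~\ref{thm:Main}.

\subsection{The algorithm}
Scale the costs to integers and pass to the closed instance of Subsection~3.1, which has at most $7|E|$ edges. Compute an extreme cover $f$ minimizing $\Phi$ by linear programming, and locate a configuration as in Lemma~\ref{lem:Ext}. Consider the following steps, each of which deletes a set $X$ of vertices at a stated price.
\begin{itemize}
\item In case (a), delete the component, at the price of the cover from Claim~\ref{cl:Comp}. For an odd cycle, use the best choice of $v$.
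\item In case (b), delete either of the two triples, at the price of that triple.
\item In case (c), either delete $T$ at the price $c(T)$, or delete $P$ at the price $c(P)$ and change the costs as in Claim~\ref{cl:Pair}.
\end{itemize}
In each step, an edge cover of the new instance extends to one of the old instance, and the cost increases by at most the price.

Subsections~3.2 and~3.3 used the assumption of a minimal counterexample only to conclude that the price of each of these steps exceeds the decrease in total charge from $f$ to $f^X$. That conclusion led to a contradiction. So in every instance, the price of one of the steps is at most the corresponding decrease. We find such a step by direct computation, perform it, and recurse. By induction, the resulting cover costs at most $\Phi(f)$.

There are at most $|V|$ rounds. All costs remain nonnegative integers and never increase, so each round takes polynomial time. This completes the proof of Theorem~\ref{thm:Main}. \qed

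\section{A Gale--Shapley type lottery for triples}
A \emph{preference system} for a hypergraph $H=(V,E)$ gives each vertex $v$ a linear order $\succeq_v$ on the edges containing it. Following~\cite{BH}, call $F \subseteq E$ \emph{stable} if for every $e \in E$ there are a vertex $v \in e$ and an edge $e' \in F$ with $v \in e'$ and $e' \succeq_v e$. By the theorem of Gale and Shapley~\cite{GS}, a bipartite graph always has a stable set of disjoint edges. For triples this fails, and the question becomes how much overlap must be tolerated.

Berger and Holzman showed that a $3$-uniform hypergraph has a stable set of at most $\frac{|V|}{2}$ edges, and that this is sharp. In such a set the average vertex lies in at most $\frac32$ edges, but no promise is made to any particular vertex. The weighted theorem provides such a promise. As in~\cite{BH}, we start from a theorem of Aharoni and Fleiner.
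\begin{theorem}[{\cite{AF}}] \label{thm:AF}
For every hypergraph with a preference system there is a function $f: E \to \mathbb{R}_+$ such that $\sum_{e \ni v} f(e) \le 1$ for all $v \in V$, and every edge $e$ has a vertex $v$ with
\[ \sum \{ f(e') : v \in e',\ e' \succeq_v e \} = 1. \]
\end{theorem}

\begin{theorem} \label{thm:Stable}
For every hypergraph of rank at most $3$ with a preference system, there is a random stable set in which each vertex lies in at most $\frac{20}{13}$ edges in expectation.
\end{theorem}
\begin{proof}
Take $f$ from Theorem~\ref{thm:AF}. Let $S$ be its support, and let $W$ be the set of vertices $v$ with $\sum_{e \ni v} f(e)=1$. Every $F \subseteq S$ that covers $W$ is stable. Indeed, given $e \in E$, the vertex $v$ provided by Theorem~\ref{thm:AF} lies in $W$, and all edges $e' \in S$ containing $v$ satisfy $e' \succeq_v e$.

Let $y$ be a probability distribution on $V$, and put $y(e)=\sum_{v \in e} y_v$. Form a hypergraph on $W$ whose edges are the non-empty sets $e \cap W$ with $e \in S$. Give such an edge $h$ the cost $\min\{y(e) : e \in S,\ e \cap W=h\}$. Then $f$ induces a fractional edge cover of cost at most
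\[ \sum_{e \in S} f(e) y(e) = \sum_{v \in V} y_v \sum_{e \ni v} f(e) \le 1. \]
By Theorem~\ref{thm:Main}, some $F \subseteq S$ covers $W$ and satisfies
\[ \sum_{v \in V} y_v\, |\{e \in F : v \in e\}| = \sum_{e \in F} y(e) \le \frac{20}{13}. \]
Since $y$ was arbitrary, the result follows from the minimax theorem, applied to the game in which one player picks a vertex $v$, the other picks a stable set $F$, and the payoff is the number of edges of $F$ containing $v$.
\end{proof}
The sharpness of the bound $\frac{|V|}{2}$ in~\cite{BH} shows that here, too, the constant cannot be smaller than $\frac32$.

\begin{thebibliography}{99}
\bibitem{AF} R. Aharoni and T. Fleiner, On a lemma of Scarf, \emph{J. Combin. Theory Ser. B} 87 (2003), 72--80.
\bibitem{BE} R. Bar-Yehuda and S. Even, A local-ratio theorem for approximating the weighted vertex cover problem, \emph{Ann. Discrete Math.} 25 (1985), 27--46.
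\bibitem{BH} E. Berger and R. Holzman, A sharp bound on the integrality gap in the $3$-set cover problem, arXiv:2606.16921 (2026).
\bibitem{Ch} V. Chv\'atal, A greedy heuristic for the set-covering problem, \emph{Math. Oper. Res.} 4 (1979), 233--235.
\bibitem{DF} R. Duh and M. F\"urer, Approximation of $k$-set cover by semi-local optimization, in \emph{Proc. 29th ACM Symposium on Theory of Computing} (1997), 256--264.
\bibitem{FO} T. Fujito and T. Okumura, A modified greedy algorithm for the set cover problem with weights $1$ and $2$, in \emph{Proc. ISAAC 2001}, Lecture Notes in Comput. Sci. 2223, 670--681.
\bibitem{GS} D. Gale and L. S. Shapley, College admissions and the stability of marriage, \emph{Amer. Math. Monthly} 69 (1962), 9--15.
\bibitem{GLL} A. Gupta, E. Lee and J. Li, A local search-based approach for set covering, arXiv:2211.04444 (2022).
\bibitem{HL} R. Hassin and A. Levin, A better-than-greedy approximation algorithm for the minimum set cover problem, \emph{SIAM J. Comput.} 35 (2005), 189--200.
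\bibitem{HY} M. A. Henning and A. Yeo, A note on fractional disjoint transversals in hypergraphs, \emph{Discrete Math.} 340 (2017), 2349--2354.
\bibitem{Ja} K. Jain, A factor $2$ approximation algorithm for the generalized Steiner network problem, \emph{Combinatorica} 21 (2001), 39--60.
\bibitem{LRS} L. C. Lau, R. Ravi and M. Singh, \emph{Iterative Methods in Combinatorial Optimization}, Cambridge University Press, 2011.
\bibitem{Lo} L. Lov\'asz, On the ratio of optimal integral and fractional covers, \emph{Discrete Math.} 13 (1975), 383--390.
\end{thebibliography}

\end{document}
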